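# The Price of Ville's Threshold: Sharp Small-Level Limits on Improving Mixture Tests at a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a known horizon can improve the test that rejects when a mixture likelihood ratio reaches $1/\alpha$. The null is a simple i.i.d. law, the alternative is a prior mixture of i.i.d. laws with positive likelihood ratios, and performance is averaged over that prior. This covers the pooled intersection tests of Dubey and Huo (2026), who bracketed the possible gain numerically for up to five streams. We determine the exact worst case as $\alpha\to0$ and the number of rounds grows, uniformly over the distributions, the prior and the number of streams.

If the Neyman–Pearson test on $t$ rounds has type II error $\beta$, then for each fixed $\rho>1$ the mixture test has limiting type II error at most $\beta+\beta\log(1/\beta)$ after $\rho t$ rounds. Its power loss is therefore at most $1/e$. At horizon $N$, no level-$\alpha$ stopping rule saves more than $(\kappa+o(1))N$ further rounds in expectation, where $\kappa=0.2984\ldots$. Neither constant can be lowered, even if $1/\alpha$ is replaced by a nonrandomized flat boundary calibrated to the horizon. For $K$ independent streams with $\log K=o(\log(1/\alpha))$, the same bounds hold per false hypothesis for Dubey and Huo's closed test with its default weights, against every procedure with strong family-wise error control.

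## 1 Introduction

A sequential test that rejects when its evidence reaches $1/\alpha$ is valid however long it runs. Most studies have a deadline, and a test designed for that deadline has more freedom. It can lower the boundary, vary the boundary over time, or use features of the data that the evidence statistic discards. Each option needs design-specific computation, so it is useful to know how much all of them together can achieve.

Dubey and Huo (2026) raise this question for multiple testing. Their procedure, PEM closure, tests each intersection of hypotheses with a prior-weighted mixture of likelihood ratios. They prove first-order optimality when the distributions, the dimension and the prior are fixed. To assess what a flat boundary on a scalar statistic gives up at a finite horizon, they solve dynamic programs for at most five streams, and find gains of up to about $12.5\%$. Neither analysis bounds the gain across designs.

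For general test martingales no useful bound exists, because the evidence can rise to just below $1/\alpha$ and stay there. We show that a mixture of i.i.d. alternatives cannot stall in this way for long. Its worst behavior is that of a Poisson process: the best test rejects at the first event, and the threshold test waits for the second.

The results below concern a simple i.i.d. null, with performance averaged over the prior that defines the mixture. Limits are taken as $\alpha\to0$ and the number of rounds grows, at any relative rates, while the model may vary arbitrarily.

1. **A uniform comparison.** Up to vanishing errors in time and probability, every level-$\alpha$ rejection time is stochastically at least the first point of a mixed Poisson process, and the threshold rule's is at most the second point (Theorem 3.1).

2. **Power.** For each $\rho>1$ we find the exact worst-case type II error of Ville's threshold after $\rho t$ rounds, given the Neyman–Pearson error after $t$ rounds. The power loss is at most $1/e$. For a simple alternative, about $1.86$ times as many rounds restore $80\%$ power. For mixtures, no finite factor does so uniformly (Corollary 3.2, Section 4).

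3. **Observations saved.** We find the exact worst-case relation between the capped mean rejection times of the threshold rule and the unrestricted optimum. Their difference is at most $(\kappa+o(1))N$. One stream attains this value, also against nonrandomized horizon-calibrated flat boundaries, and the percentage gain is unbounded (Corollaries 3.3 and 4.2).

4. **Elementary claims.** With default weights and $\log K=o(\log(1/\alpha))$, the bounds hold for each false hypothesis under PEM closure, at every configuration and against every procedure with strong family-wise error control (Corollary 3.5).

The main step is to show that the log mixture likelihood ratio is, with high probability, nearly supermodular in the set of data blocks used. We combine this with an exposure argument adapted from Fox, Kwan and Sauermann (2021) and an aging inequality of Birnbaum, Esary and Marshall (1966).

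Section 2 gives the model and earlier work, Section 3 the bounds, and Section 4 the examples attaining them. Section 5 discusses their scope. All proofs are in the appendices.

## 2 Problem formulation

### 2.1 Data and mixture evidence

The data arrive in rounds $Y_1,Y_2,\dots$, and we use one assumption.

**Assumption 2.1 (Mixture of i.i.d. alternatives).** Under the null $P$ the rounds are i.i.d. Under each alternative $Q_c$ they are i.i.d. with one-round likelihood ratio $q_c>0$, jointly measurable in $c$ and the observation. The design alternative is $Q=\int Q_c\,d\omega(c)$ for a prior $\omega$.

The mixture likelihood ratio and its threshold rule are
$$E_t=\int\prod_{s\le t}q_c(Y_s)\,d\omega(c),\qquad \tau(b)=\inf\{t\ge0:E_t\ge b\}.$$

In the *stream model* of Dubey and Huo, a round contains one observation from each of $m$ independent streams. A configuration $c$ is the set of streams with density $f_A$, and the others have a density $f_0$ equivalent to $f_A$. Writing $L_{k,t}$ for the likelihood ratio of stream $k$,
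$$E_t=\sum_{c\ne\varnothing}\omega_c\prod_{k\in c}L_{k,t}.$$
For an exchangeable prior $\omega_c=w^{(m)}_{|c|}$ this is their PEM statistic. Their two defaults are the geometric weights $w_l^{(m)}=(2^{1/m}-1)^l$ and the level-uniform weights $w_l^{(m)}=1/\{m\binom ml\}$.

### 2.2 Error criterion and objectives

A *level-$\alpha$ rule* is a stopping time $\sigma$, possibly using independent randomization, with $P(\sigma\le N)\le\alpha$. A flat boundary $b$ is *feasible* if $\tau(b)$ is such a rule. Ville's inequality makes $1/\alpha$ feasible for every $N$, and horizon calibration selects a feasible $b\le1/\alpha$.

We compare rules in two ways. The first benchmark is $\beta_t$, the smallest type II error against $Q$ of a level-$\alpha$ test based on $t$ rounds. The second is objective (2) of Dubey and Huo, the expected number of rounds saved:
$$J(\sigma)=\mathbb E_Q(N-\sigma)^+=N\{1-C(\sigma)\},\qquad C(\sigma)=\frac{\mathbb E_Q(\sigma\wedge N)}{N}.$$
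Let $J^\star$ be the supremum of $J$ over level-$\alpha$ rules.

### 2.3 Existing approaches and open questions

For a fixed model, likelihood-ratio and mixture rules are known to be asymptotically optimal under suitable conditions (Wald, 1945; Pollak, 1978; Fellouris and Tartakovsky, 2012; Agrawal, Ram and Ramdas, 2025). Proposition 4.12 of Dubey and Huo is a result of this kind. The remainders depend on the prior, and on the distributions through overshoot bounds such as that of Lorden (1970).

A second line of work constructs improvements. Fischer and Ramdas (2024) remove overshoot and report savings of about $3$–$14\%$ in Gaussian simulations. The exact Ville identity accounts for the unspent error (de la Peña et al., 2026). Koning and van Meer (2026) turn a fixed-sample test into an anytime-valid test with the same power at its deadline. Clerico et al. (2026) characterize optimal rules for a given reward on the rejection time.

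These results do not say how far the unmodified rule can fall behind when the model and the deadline are arbitrary. To our knowledge, the sharp bounds below are new even for one stream.

Two earlier results are closest to our method. Relative entropy with respect to a product measure is supermodular (see Madiman and Tetali, 2010), and Lemma A.1 is a high-probability counterpart for the log likelihood ratio itself. Fox, Kwan and Sauermann (2021, Theorem 1.10) consider a polynomial with nonnegative coefficients in independent Bernoulli$(p)$ variables. They show that it takes any given value other than its constant term with probability at most $1/e+o(1)$ as $p\to0$. Lemma A.2 adapts their conditioning argument. It handles approximately supermodular functions and an interval of values, and it gives a full trade-off curve.

## 3 Theoretical guarantees

### 3.1 The first and second points of a Poisson process

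The threshold rule is at most one Poisson event behind any competitor. Define
$$\psi(z)=z+z\log(1/z),\qquad 0\le z\le1,$$
with $\psi(0)=0$. This function is increasing and concave. If a Poisson variable equals zero with probability $z$, then it is at most one with probability $\psi(z)$.

**Theorem 3.1 (Uniform comparison).** Suppose Assumption 2.1 holds, $0<\epsilon<1$, and
$$N\ge8\epsilon^{-3},\qquad \log(1/\alpha)\ge10^5\epsilon^{-8},\qquad \log b\le(1+\epsilon^4/130)\log(1/\alpha). \tag{1}$$
There is a random function $\Lambda:(0,1]\to[0,\infty)$, with $\Lambda(u)/u$ nondecreasing, such that for every $u\in(0,1]$:

(a) every level-$\alpha$ rule satisfies $Q\{\sigma>(u-\epsilon)N\}\ge\mathbb E\,e^{-\Lambda(u)}-\epsilon$;

(b) the threshold rule satisfies $Q\{\tau(b)>(u+\epsilon)N\}\le\mathbb E\,\psi(e^{-\Lambda(u)})+\epsilon$;

(c) if $\omega$ is a point mass, then $\operatorname{Var}e^{-\Lambda(u)}\le\epsilon$.

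The proof is in Appendix A. Condition (1) involves no moment, dimension or prior weight. It covers Ville's threshold, every smaller boundary, and moderately larger boundaries, which we need for multiple testing. The consequences below are proved in Appendix B.

### 3.2 Power at a deadline

Given any fixed proportion of extra rounds, the threshold rule comes within $1/e$ of the Neyman–Pearson power. For $\rho>1$, let $\psi_\rho(z)=\psi(z^\rho)$, and let $\bar\psi_\rho$ be its least concave majorant on $[0,1]$.

**Corollary 3.2 (Power frontier).** Fix $\rho>1$ and $\beta\in(0,1)$. Take any sequence of models satisfying Assumption 2.1, with $\alpha\to0$, $t\to\infty$, $b\le\alpha^{-1-o(1)}$ and $\limsup\beta_t\le\beta$. Then
$$\limsup Q\{\tau(b)>\rho t\}\ \le\ \bar\psi_\rho(\beta)\ \le\ \beta+\beta\log(1/\beta)\ \le\ \beta+1/e .$$
If every prior is a point mass, the bound improves to $\psi_\rho(\beta)$.

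The Neyman–Pearson test changes with $t$, whereas the rule $\tau(1/\alpha)$ does not. One rule therefore meets this bound against every deadline-specific envelope.

For a simple alternative, $\psi_\rho(\beta)\le\beta$ exactly when $\rho$ is at least the ratio of the upper $\beta$-quantiles of the Gamma$(2)$ and Gamma$(1)$ distributions. That ratio is about $1.86$ at $80\%$ power and $1.69$ at $90\%$ power. In contrast, $\bar\psi_\rho(\beta)>\beta$ for every finite $\rho$. Section 4 shows that both curves are attained.

### 3.3 The rejection-time objective

In the same limit, no use of the horizon saves as much as three tenths of it. For $\lambda\in[0,\infty]$ put
$$C_1(\lambda)=\int_0^1e^{-\lambda u}\,du,\qquad C_2(\lambda)=\int_0^1\psi(e^{-\lambda u})\,du,$$
and define $\Psi:[0,1]\to[0,1]$ by $\Psi(C_1(\lambda))=C_2(\lambda)$. Let
$$\kappa=\max_{0\le z\le1}\{\Psi(z)-z\}=\max_{\lambda>0}\frac{1-(1+\lambda)e^{-\lambda}}{\lambda}=0.2984\ldots$$
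The maximizer $\lambda_\star=1.793\ldots$ solves $e^\lambda=1+\lambda+\lambda^2$.

**Corollary 3.3 (Savings frontier).** Under the conditions of Theorem 3.1, every level-$\alpha$ rule satisfies
$$C(\tau(b))\le\Psi(C(\sigma))+6\epsilon .$$
In particular, $J^\star-J(\tau(b))\le(\kappa+6\epsilon)N$.

This bounds the combined gain from calibration, time-varying boundaries, randomization and use of the full state.

The curve $\Psi$ is concave with slope $2$ at zero. Its tangent there has a version valid at every level, obtained by the standard device of repeating a test.

**Proposition 3.4 (A bound at every level).** Under Assumption 2.1, for all $\alpha$, $N$ and $b$, every level-$\alpha$ rule satisfies $C(\tau(b))\le2C(\sigma)+b\alpha^2$.

### 3.4 Elementary claims under closure

The bounds extend to total savings over the false hypotheses, with no averaging over configurations. Consider $K$ streams with null hypotheses $H_1,\dots,H_K$. PEM closure rejects $H_k$ at the first time $\tau_k\le N$ by which every intersection containing $k$ has crossed its boundary, and sets $\tau_k=\infty$ if there is none. Suppose all boundaries are at most $1/\alpha$. Put $W=\max_{m\le K}1/w_1^{(m)}$, so that $W\le K^2$ for both defaults.

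**Corollary 3.5 (Limits on improving PEM closure).** Take any sequence of stream models and configurations $c$ with $\alpha\to0$, $N\to\infty$ and $\log W=o(\log(1/\alpha))$. Let $\sigma_1,\dots,\sigma_K$ be the rejection times of any procedure whose family-wise error through $N$ is at most $\alpha$ under every configuration.

(a) The expected savings satisfy
$$\sum_{k\in c}\mathbb E_{Q_c}(N-\sigma_k)^+\le\sum_{k\in c}\mathbb E_{Q_c}(N-\tau_k)^+ +(\kappa+o(1))N|c| .$$

(b) Fix $\rho>1$ and $\beta\in(0,1)$. If $k\in c$, $t\to\infty$, $\rho t\le N$ and $\limsup Q_c(\sigma_k>t)\le\beta$, then $\limsup Q_c(\tau_k>\rho t)\le\psi_\rho(\beta)$.

The proof uses only the singleton weights, so it also covers $e$-Bonferroni, which tests each stream at threshold $K/\alpha$.

## 4 Examples attaining the bounds

### 4.1 One stream attains the worst case

The extremal experiment is a sign test in which most pairs are tied. Observations take values in $\{-1,0,1\}$, with
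$$f_A(1)=f_0(-1)=p,\qquad f_A(-1)=f_0(1)=p/r, \tag{2}$$
where $0<p<1/2$, $r\ge1$, and the remaining mass is at zero. The likelihood ratio is $r$ raised to the running sum. Let $T_j$ be the first time that sum reaches $j$. The results of this section are proved in Appendix C.

**Proposition 4.1 (The Poisson example).** Fix $\lambda>0$, and let $\alpha\to0$ and $N\to\infty$. In (2) with $p=\lambda/N$, one can choose $r$ and a level-$\alpha$ rule $\sigma$ so that eventually $\tau(b)=T_2$ for every feasible $b\le1/\alpha$, and for each $u\in(0,1]$,
$$Q(\sigma>uN)\to e^{-\lambda u},\qquad \beta_{\lfloor uN\rfloor}\to e^{-\lambda u},\qquad Q(T_2>uN)\to\psi(e^{-\lambda u}).$$

Taking $t=\lfloor N/\rho\rfloor$ and $\lambda=\rho\log(1/\beta)$ attains $\psi_\rho(\beta)$ in Corollary 3.2. With $\beta=1/e$ and $\rho\downarrow1$, the power loss tends to $1/e$. Integrating over $u$ shows that every interior point of the curve $\Psi$ is attained as well.

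**Corollary 4.2 (Exact worst-case gain).** In each stream model, choose any feasible flat boundary $b\le1/\alpha$. As $\alpha\to0$ and $N\to\infty$,
$$\sup_{f_0,f_A,m,\omega}\frac{J^\star-J(\tau(b))}{N}\ \longrightarrow\ \kappa .$$
The limit is unchanged if the supremum is restricted to $m=1$. The ratio $J^\star/J(\tau(b))$ is unbounded.

Thus the reduction of many streams to one scalar adds nothing to the worst-case loss. At $\lambda_\star$, the optimum saves $53.5\%$ of the horizon and the calibrated rule saves $23.7\%$.

The example does not need a very small level. Take $\alpha=0.05$, $r=19$, $p=1/N$ and $N\to\infty$. The rule $T_1$ has limiting level at most $(1-e^{-1})/19<0.034$ and power at least $0.95(1-e^{-20/19})>0.61$. Ville's threshold has limiting power at most $1-2/e<0.27$.

### 4.2 Several streams

Mixtures attain the concave majorant, and closure attains the loss $1/e$ at every family size.

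**Proposition 4.3.** Fix $\rho>1$, and let $\alpha\to0$ and $t\to\infty$.

(a) For each $\beta\in(0,1)$ there are stream models and priors with $\limsup\beta_t\le\beta$ and $Q\{\tau(1/\alpha)>\rho t\}\to\bar\psi_\rho(\beta)$.

(b) Fix $K$, let $N\ge\rho t$, and run geometric PEM closure at $1/\alpha$. There are stream models and procedures with strong family-wise error at most $\alpha$ such that, for $c=\{1\}$,
$$Q_c(\sigma_1>t)\to1/e,\qquad Q_c(\tau_1>\rho t)\to\psi_\rho(1/e).$$

### 4.3 The restrictions are needed

Corollary 3.2 fails at $\rho=1$. Take Bernoulli observations with $f_A(1)=1-t^{-2}$ and $f_0(1)=\alpha^{1/t}$, where $t\ge2$ and $\alpha\le1/e$. Rejecting on $t$ successes has level $\alpha$ and power at least $1-1/t$. Yet the likelihood ratio stays below $1/\alpha$ through round $t$ on every path.

The results also fail for independent rounds with different distributions. Let only the first round be informative, with a binary outcome of null probability $\alpha<1/2$ and alternative probability $1-\alpha$. Power $1-\alpha$ is available at once, but the likelihood ratio never reaches $1/\alpha$.

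## 5 Discussion

For i.i.d. mixtures, Ville's threshold has a limiting worst-case cost that depends on neither the dimension nor the prior. The extremal models vary with $\alpha$ and let a single observation supply almost all the required evidence. They are therefore consistent with first-order optimality in each fixed model. They do show that small percentage gains in particular designs cannot be extrapolated.

The upper bounds have two limitations. For intersections they average over the design prior, so a rule aimed at one configuration may gain more there. Also, condition (1) is far outside practical levels. At $\alpha=0.05$, only Proposition 3.4 and the examples are informative.

We leave two problems open. The first is the exact worst case at a fixed level. The second concerns flat boundaries randomized to spend the whole error budget. Our upper bounds cover such boundaries when they are at most $1/\alpha$, but Proposition 4.1 uses an atom that randomization would exploit, so their sharp constant may be smaller.

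## Appendix A. Proof of Theorem 3.1

Write $[n]=\{1,\dots,n\}$ and $A+v=A\cup\{v\}$. For $M\ge0$, call $F:2^{[n]}\to\mathbb R$ *$M$-supermodular* if $F(\varnothing)=0$ and
$$F(V)\ge F(A)+F(B)-F(A\cap B)-M\qquad\text{whenever }A\cup B\subseteq V. \tag{A1}$$
Taking $A=B$ gives $F(B)\le F(V)+M$ for $B\subseteq V$. Let $I(s)$ be a random subset of $[n]$ that contains each element independently with probability $1-e^{-s}$.

**Lemma A.1 (Log evidence is nearly supermodular).** Split the first $nh$ rounds into $n$ blocks of length $h$. Let $E_A$ be the mixture likelihood ratio of the blocks indexed by $A$. Then $F(A)=\log E_A$ is $M$-supermodular with $Q$-probability at least $1-5^ne^{-M}$.

*Proof.* Fix $A\cup B\subseteq V$. Since $E_V$ is the density of $Q$ with respect to $P$ on the blocks in $V$,
$$\mathbb E_Q\frac{E_AE_B}{E_{A\cap B}E_V}=\mathbb E_P\frac{E_AE_B}{E_{A\cap B}} .$$
Under $P$, given the blocks in $A\cap B$, the variables $E_A$ and $E_B$ are independent and each has mean $E_{A\cap B}$. The right side is therefore $\mathbb E_PE_{A\cap B}=1$. By Markov's inequality, (A1) fails for this triple with probability at most $e^{-M}$. There are $5^n$ triples. ∎

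**Lemma A.2 (Anti-concentration).** If $F$ is $M$-supermodular, $y>0$ and $0<s\le1$, then
$$\Pr\{F(I(s))<y+y/n-2M\}\le\psi\big(\Pr\{F(I(s))<y\}\big)+s .$$

*Proof.* Reveal $I=I(s)$ in a greedy order. Start from $A=\varnothing$ and $U=[n]$. While some $v\in U$ has $F(A+v)<y$, choose $v\in U$ minimizing $F(A+v)$, with ties broken by index. Remove $v$ from $U$, and add it to $A$ if $v\in I$. On termination,
$$F(A)<y,\qquad F(A+v)\ge y\ \text{ for all }v\in U,\qquad I=A\cup(I\cap U).$$
Given the history, $R=|I\cap U|$ is binomial with parameters $|U|$ and $1-e^{-s}$. If $R=0$, then $F(I)=F(A)<y$.

Suppose $R\ge2$. Choose distinct $v,w\in I\cap U$ and put $d=F(A+w)-F(A)$. Let $\varnothing=A_0\subset\dots\subset A_j=A$ be the successive values of $A$, so $j\le n-2$. The element $w$ was available at every step. The greedy choice and (A1), applied to $A_{i-1}+w$ and $A$ inside $A+w$, give
$$F(A_i)-F(A_{i-1})\le F(A_{i-1}+w)-F(A_{i-1})\le d+M .$$
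Summing gives $y\le F(A)+d\le(j+1)(d+M)$, and hence $d\ge y/n-M$. Applying (A1) to $A+v$ and $A+w$ inside $I$ now yields
$$F(I)\ge F(A+v)+d-M\ge y+y/n-2M .$$

It remains to bound $\Pr(R\le1)$. Put $\mu=s|U|$. Since $e^s-1\le s+s^2$,
$$\Pr(R\le1\mid\text{history})=e^{-\mu}+\frac{e^s-1}{s}\,\mu e^{-\mu}\le\psi(e^{-\mu})+s .$$
Also $\mathbb Ee^{-\mu}=\Pr(R=0)\le\Pr\{F(I)<y\}$. Concavity and monotonicity of $\psi$ finish the proof. ∎

The next lemma is due to Birnbaum, Esary and Marshall (1966). We include the standard induction (Barlow and Proschan, 1975).

**Lemma A.3 (Increasing average hazard).** Let $\mathcal D\subseteq2^{[n]}$ be closed under taking subsets, and put $z(s)=\Pr\{I(s)\in\mathcal D\}$. Then $z(\theta s)\ge z(s)^\theta$ for $0<\theta<1$.

*Proof.* The case $n=0$ is immediate. Otherwise put $a=e^{-s}$. Let $z_0\ge z_1$ be the conditional probabilities of $I(s)\in\mathcal D$ given $n\notin I(s)$ and given $n\in I(s)$. By induction,
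$$z(\theta s)\ge a^\theta z_0^\theta+(1-a^\theta)z_1^\theta=z_1^\theta+(az_0)^\theta-(az_1)^\theta .$$
Increments of $z\mapsto z^\theta$ over intervals of a given length decrease as the interval moves right. Since $az_1\le z_1$, the last expression is at least $\{z_1+a(z_0-z_1)\}^\theta=z(s)^\theta$. ∎

*Proof of Theorem 3.1.* Set
$$x=\log(1/\alpha),\quad h=\lfloor\epsilon^3N/8\rfloor,\quad n=\lceil64\epsilon^{-4}\rceil,\quad M=2n,\quad \eta=\frac{N}{nh}.$$
By (1), $h\ge\epsilon^3N/16$, so $\eta\le\epsilon/4$. Also $64\le n\le65\epsilon^{-4}$, $x\ge17n^2$, and
$$e^{-M}\le5^ne^{-M}\le e^{-n/3}\le3/n\le\epsilon/4.$$

Let $F$ be as in Lemma A.1. It involves rounds beyond $N$, which serve only in the analysis. Let $I_u=I(\eta u)$ be independent of the data, and define
$$\mathcal D=\{A:F(B)<x-M\text{ for all }B\subseteq A\},\qquad e^{-\Lambda(u)}=\Pr(I_u\in\mathcal D\mid\text{data}),$$
with the data drawn from $Q$. Since $\varnothing\in\mathcal D$, $\Lambda$ is finite. By Lemma A.3, $\Lambda(u)/u$ is nondecreasing.

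Let $\nu_u=h|I_u|$ be the number of selected rounds. The rounds are exchangeable under $Q$, so
$$F(I_u)\ \text{ has the same law as }\ \log E_{\nu_u}. \tag{A2}$$
The mean of $\nu_u$ lies in $[uN-\eta N/2,\,uN]$, and its variance is at most $hN\le\epsilon^3N^2/8$. Chebyshev's inequality at distance $\epsilon N/2$ gives
$$\Pr(|\nu_u-uN|>\epsilon N)\le\epsilon/2 . \tag{A3}$$

(a) Put $t=(u-\epsilon)N$. The claim is trivial if $t<0$. Otherwise, for every integer $j\ge t$, a change of measure at round $j$ gives
$$Q(\sigma\le t,\ \log E_j<x-M)\le e^{x-M}P(\sigma\le N)\le e^{-M}.$$
Using (A2), (A3) and the independence of $\nu_u$,
$$\mathbb Ee^{-\Lambda(u)}\le Q(\log E_{\nu_u}<x-M)\le Q(\sigma>t)+\epsilon/2+e^{-M}.$$

(b) Put $y=x-2M>0$. Since $x/(2n)\ge8n+4$,
$$y+y/n-2M=x+x/n-8n-4\ge x+\frac{x}{2n}\ge\log b .$$
If $F$ is $M$-supermodular, then $F(A)<y$ implies $A\in\mathcal D$. On that event, Lemma A.2 gives
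$$\Pr\{F(I_u)<\log b\mid\text{data}\}\le\psi(e^{-\Lambda(u)})+\eta .$$
Lemma A.1 and (A2) then yield $Q(E_{\nu_u}<b)\le\mathbb E\psi(e^{-\Lambda(u)})+\epsilon/2$. If $\tau(b)>(u+\epsilon)N$, then either $E_{\nu_u}<b$ or $\nu_u>(u+\epsilon)N$. Apply (A3).

(c) For a point-mass prior the blocks are i.i.d. The fraction of $j$-element sets that lie in $\mathcal D$ is then a U-statistic of degree $j$ with a zero–one kernel. The variance of such a statistic is at most $j/n$ times that of its kernel (Hoeffding, 1948, Theorem 5.2). The variable $e^{-\Lambda(u)}$ averages these fractions over the law of $|I_u|$. By convexity, its variance is at most $\mathbb E|I_u|/(4n)\le\eta/4\le\epsilon$. ∎

## Appendix B. Proofs for power, savings and closure

We first describe $\bar\psi_\rho$. The derivative $\psi_\rho'(z)=\rho^2z^{\rho-1}\log(1/z)$ rises from zero and then falls back to zero on $[0,1]$. The ratio $\psi_\rho(z)/z$ tends to $0$ at zero, and it has value $1$ and negative derivative at one. It therefore has an interior maximizer $z_\rho$, where it exceeds $1$.

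At $z_\rho$ the derivative $\psi'_\rho$ equals its own average over $(0,z_\rho)$. Hence $z_\rho$ lies past the mode of $\psi_\rho'$, and $\psi_\rho$ is concave on $[z_\rho,1]$. It follows that
$$\bar\psi_\rho(z)=\begin{cases}(z/z_\rho)\,\psi_\rho(z_\rho),&z\le z_\rho,\\ \psi_\rho(z),&z\ge z_\rho.\end{cases} \tag{B1}$$
This function is continuous, increasing, and larger than $z$ on $(0,1)$. It is at most $\psi$, because $\psi$ is a concave majorant of $\psi_\rho$. We extend these functions by $1$ for $z>1$.

*Proof of Corollary 3.2.* Fix $\epsilon$ so small that $u=1/\rho+2\epsilon$ is less than $v=1-\epsilon$. Put $N=\lfloor\rho t\rfloor$. Eventually (1) holds, $(u-\epsilon)N\ge t$, and $\beta_t\le\beta+\epsilon$.

Regard the Neyman–Pearson test as a rule with values in $\{t,\infty\}$, and put $Z=e^{-\Lambda(u)}$. Theorem 3.1(a) gives $\mathbb EZ\le\beta+2\epsilon$. Since $\Lambda(v)\ge(v/u)\Lambda(u)$, part (b) gives
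$$Q\{\tau(b)>\rho t\}\le\mathbb E\,\psi(Z^{v/u})+\epsilon\le\mathbb E\,\psi_\rho(Z)+\delta(\epsilon).$$
Here $\delta(\epsilon)=\epsilon+\sup_{z\in[0,1]}|\psi(z^{v/u})-\psi_\rho(z)|$, which tends to zero with $\epsilon$.

By Jensen's inequality, $\mathbb E\psi_\rho(Z)\le\bar\psi_\rho(\beta+2\epsilon)$. For a point-mass prior, part (c) and Chebyshev's inequality give
$$\mathbb E\psi_\rho(Z)\le\psi_\rho(\beta+2\epsilon+\epsilon^{1/3})+\epsilon^{1/3}.$$
Take the upper limit along the sequence, and then let $\epsilon\to0$. ∎

*Proof of Corollary 3.3.* The function $C_1$ decreases continuously from $1$ to $0$, and
$$\Psi'(C_1(\lambda))=\frac{C_2'(\lambda)}{C_1'(\lambda)}=\frac{\int_0^\lambda v^2e^{-v}\,dv}{\int_0^\lambda ve^{-v}\,dv}.$$
This is the mean of a Gamma$(2)$ variable conditioned to be at most $\lambda$, so it increases from $0$ to $2$ with $\lambda$. Hence $\Psi$ is increasing, concave and $2$-Lipschitz.

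Fix a realization of $\Lambda$ and choose $\lambda$ with $C_1(\lambda)=\int_0^1e^{-\Lambda}$. Since $\Lambda(u)/u$ is nondecreasing, there is $u_0\in[0,1]$ with $\Lambda(u)\le\lambda u$ for $u<u_0$ and $\Lambda(u)\ge\lambda u$ for $u>u_0$. Concavity and $\psi'(z)=\log(1/z)$ give
$$\psi(e^{-\Lambda(u)})-\psi(e^{-\lambda u})\le\lambda u\,(e^{-\Lambda(u)}-e^{-\lambda u})\le\lambda u_0\,(e^{-\Lambda(u)}-e^{-\lambda u}).$$
The last expression integrates to zero, so
$$\int_0^1\psi(e^{-\Lambda})\le\Psi\Big(\int_0^1e^{-\Lambda}\Big). \tag{B2}$$

Now $C(\sigma)=\int_0^1Q(\sigma>uN)\,du$, and shifting $u$ by $\epsilon$ changes this integral by at most $\epsilon$. Integrating parts (a) and (b) of Theorem 3.1 therefore gives
$$\mathbb E\int_0^1e^{-\Lambda}\le C(\sigma)+2\epsilon,\qquad C(\tau(b))\le\mathbb E\int_0^1\psi(e^{-\Lambda})+2\epsilon .$$
Combine these with (B2), Jensen's inequality and the Lipschitz bound to get the first claim. The second follows from $\Psi(z)-z\le\kappa$. ∎

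*Proof of Proposition 3.4.* Replace $\sigma$ by $\infty$ when it exceeds $N$. When it stops, restart it on the later rounds with fresh randomization, and let $\sigma'$ be the length of the second run. Put $\sigma'=0$ if $\sigma=\infty$.

Under $P$ and under each $Q_c$, on $\{\sigma<\infty\}$ the conditional law of $\sigma'$ given the first run is the law of $\sigma$. Thus $P(\sigma+\sigma'\le N)\le\alpha^2$ and $\mathbb E_Q(\sigma'\wedge N)\le\mathbb E_Q(\sigma\wedge N)$. A change of measure gives
$$Q(\sigma+\sigma'\le N,\ E_{\sigma+\sigma'}<b)\le b\alpha^2.$$
Outside this event, $\tau(b)\wedge N\le\sigma\wedge N+\sigma'\wedge N$. Take expectations. ∎

*Proof of Corollary 3.5.* Fix $k\in c$. Every intersection statistic containing $k$ is at least $L_{k,t}/W$. So $\tau_k$ is no later than the first time $L_{k,t}\ge W/\alpha$, whenever that time is at most $N$.

As in Lemma 4.14 of Dubey and Huo, treat the other streams, with their laws under $c$, as independent randomization. Error control under $c\setminus\{k\}$ makes $\sigma_k$ a level-$\alpha$ rule for stream $k$ alone. Apply Corollaries 3.2 and 3.3 to that stream with $b=W/\alpha$. For each fixed $\epsilon$, condition (1) eventually holds and does not depend on $k$, so the bounds for (a) can be summed. ∎

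## Appendix C. Proofs for the examples

In model (2), the likelihood ratio at $T_1$ is exactly $r$. Hence, for one stream,
$$P(T_1\le t)=Q(T_1\le t)/r . \tag{C1}$$
Suppose $p\to0$, $tp\to\mu<\infty$ and $r\to\infty$. Under the alternative, the probability of any $-1$ by round $t$ tends to zero, and the number of $+1$'s converges to a Poisson$(\mu)$ variable. Therefore
$$Q(T_1>t)\to e^{-\mu},\qquad Q(T_2>t)\to\psi(e^{-\mu}). \tag{C2}$$

*Proof of Proposition 4.1.* Under $Q$, the first nonzero observation is $+1$ with probability at least $1/2$, independently of its time. So there is $a=a(\lambda)>0$ with $a\le Q(T_1\le N-1)<1$ for all $r\ge1$ and all large $N$.

By (C1) and continuity in $r$, for $\alpha<a^2$ we can choose $r$ with $P(T_1\le N-1)=\alpha$. Then $a/\alpha\le r<1/\alpha<r^2$. Let $\sigma=T_1$ if $T_1\le N-1$, and $\sigma=\infty$ otherwise. This rule has level $\alpha$.

Since $P(T_1=N)>0$, no boundary $b\le r$ is feasible. Every $b\in(r,1/\alpha]$ gives $\tau(b)=T_2$. The limits for $\sigma$ and $T_2$ follow from (C2).

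Finally, let $t=\lfloor uN\rfloor$. The rule $\sigma$ shows that $\limsup\beta_t\le e^{-\lambda u}$. If no $+1$ occurs by round $t$, the likelihood ratio is at most one, so a level-$\alpha$ test rejects on that event with $Q$-probability at most $\alpha$. Hence $\beta_t\ge(1-p)^t-\alpha\to e^{-\lambda u}$. ∎

*Proof of Corollary 4.2.* Corollary 3.3 gives the upper bound. In Proposition 4.1, bounded convergence gives $C(\sigma)\to C_1(\lambda)$ and $C(\tau(b))\to C_2(\lambda)$. Taking $\lambda=\lambda_\star$ gives the lower bound. The ratio $J(\sigma)/J(\tau(b))$ tends to $\{1-C_1(\lambda)\}/\{1-C_2(\lambda)\}$, which is asymptotic to $3/\lambda$ as $\lambda\to0$. ∎

*Proof of Proposition 4.3.* By Corollaries 3.2 and 3.5, it suffices to bound the type II errors of the threshold rule and of closure from below.

(a) For $\beta\ge z_\rho$, use (B1) and Proposition 4.1 with $N=\lceil\rho t\rceil$ and $\lambda=\rho\log(1/\beta)$.

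For $\beta<z_\rho$, put $w=\beta/z_\rho$ and $\lambda=\log(1/z_\rho)$. Use (2) with $p=\lambda/t$, $r=1/\alpha$ and $m=\lceil\alpha^{-1/2}\rceil$ streams. Give prior mass $w$ to $\{1\}$ and $1-w$ to $\{2,\dots,m\}$.

Consider the test that rejects if stream 1 has $T_1\le t$, or if $\prod_{k\ge2}L_{k,t}\ge r^2$. By (C1), (C2) and Markov's inequality, its level is at most $\alpha(1-z_\rho+o(1))+\alpha^2$, which is eventually below $\alpha$. Under $\{2,\dots,m\}$, the binomial number of $+1$'s in those streams has mean tending to infinity, and the expected number of $-1$'s tends to zero. The test's power there tends to one, so $\limsup\beta_t\le wz_\rho=\beta$.

Under $\{1\}$, with probability tending to one, no other stream shows a $+1$ by round $\rho t$. Up to that round, the mixture is then at most $w/\alpha+1-w<1/\alpha$ until stream 1 reaches $T_2$. By (C2) and (B1),
$$\liminf Q\{\tau(1/\alpha)>\rho t\}\ge w\,\psi_\rho(z_\rho)=\bar\psi_\rho(\beta).$$

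(b) Use (2) with $p=1/t$ and $r=0.7K/\alpha$. Reject each hypothesis at its own stream's time $T_1$ if that time is at most $t$, and never otherwise. By (C1), (C2) and a union bound, the family-wise error is at most $\alpha(1-e^{-1}+o(1))/0.7$, which is eventually below $\alpha$. Also $Q_c(\sigma_1>t)\to1/e$.

Under $c=\{1\}$, with probability tending to one, all other likelihood ratios are at most one through round $\rho t$. Put $\gamma=2^{1/K}-1$, so that $\gamma/(1+\gamma)\le(\log2)/K$. Up to round $\rho t$, and before stream 1 reaches $T_2$, the statistic of the full intersection is then
$$\prod_{k=1}^K(1+\gamma L_{k,s})-1\le1+\frac{2\gamma r}{1+\gamma}\le1+\frac{1.4\log2}{\alpha}.$$
This is below $1/\alpha$ for small $\alpha$, because $1.4\log2<0.98$. Closure cannot reject $H_1$ before the full intersection crosses. By (C2), $\liminf Q_c(\tau_1>\rho t)\ge\psi(e^{-\rho})=\psi_\rho(1/e)$. ∎
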